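# On the algebraic complexity of the maximal inscribed ellipsoid for a polytope

Claude

*Autonomous unpublished manuscript*

We find the largest algebraic degree of the maximal inscribed ellipsoid for a rational polytope in $\mathbb R^n$. For $m$ generic touching facets, with $25(n+1)\le m\le n(n+3)/2$, we prove that the Galois group is the full symmetric group. Hence, for large $n$, the ellipsoid cannot in general be computed exactly by radicals and finitely many centered ellipsoid or paraboloid problems for polytopes of dimension at most $n$.

*Key words:* Maximal inscribed ellipsoid, algebraic degree, Galois group, complete quadrics.

## 1. Introduction

Consider a polytope
$$Q=\{x\in\mathbb R^n\mid c_i^Tx\le1,\ i=1,\dots,m\},\qquad n\ge2,$$
with rational vectors $c_i$. Let
$$E^*=\{x\mid (x-a)^TA^{-1}(x-a)\le1\}$$
be its inscribed ellipsoid of largest volume. Our subject is the exact version of the problem that Khachiyan and Todd [9] solved approximately.

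**Problem I.** Given $Q$, find $A$ and $a$.

The *degree* of $E^*$ is the degree over $\mathbb Q$ of the field generated by the entries of $A$ and $a$.

Two questions about this problem were left open in [9]. The first asks for bounds on the degree in terms of $n$. The second concerns the problems $\mathrm I_0$ and $\mathrm C_0$ of finding the extremal inscribed and circumscribed ellipsoids with a prescribed center. Both reduce to Problem I, and the question is whether there is a similar reduction $\mathrm I\to\mathrm I_0$. The algorithm of [9] uses instead a convergent sequence of maximal paraboloid problems $\mathrm P(b)$. Each of $\mathrm I_0$, $\mathrm C_0$ and $\mathrm P(b)$ maximizes the determinant of a positive definite $n\times n$ matrix under linear constraints.

We answer the first question exactly. Let $\phi(k,d)$ be Schubert's number of smooth quadrics in $\mathbb P^{k-1}$ through $\binom{k+1}2-d$ general points and tangent to $d-1$ general hyperplanes. It is zero unless $k\ge1$ and $1\le d\le\binom{k+1}2$; explicit formulas are given in [12]. We show that the degree for $m$ generic touching facets is
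$$\delta(n,m)=\sum_{i=0}^m\sum_{j\ge0}(-1)^{i+j}\binom mi\binom{m+1-i}j\,\phi(n+1-i-j,\,m+1-i).\tag{1.1}$$
The largest degree over all rational polytopes in $\mathbb R^n$ is
$$D(n)=\max_{n+1\le m\le n(n+3)/2}\delta(n,m)=(\pi/2)^{n^2/2+O(n\ln n)}.\tag{1.2}$$
For $n=2,3,4,5$ it equals $2,\ 11,\ 100,\ 1660$.

A number of large degree may still be obtainable from a long sequence of easy equations. Our main result excludes this: for $25(n+1)\le m\le n(n+3)/2$, the generic Galois group is the symmetric group on $\delta(n,m)$ letters. For large $n$ it follows that Problem I cannot be solved by radicals and equations of degree less than $D(n)$. This gives a negative answer to the second question for large $n$ and for exact algebraic reductions that do not raise the dimension, even if they use any finite number of adaptively chosen problems $\mathrm I_0$, $\mathrm C_0$ and $\mathrm P(b)$. Reductions that raise the dimension are not excluded.

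Later work on [9] has concerned approximation. For instance, Anstreicher [2] improved the complexity bound, and Sun [17] analyzed the polarity iteration proposed there. Galois theory was applied to geometric optimization by Bajaj [3], and the degree of semidefinite programming was studied in [14]. Closest to our count are the results of Sturmfels and Uhler [16] and Manivel et al. [12], which identify $\phi(k,d)$ as the degree of determinant maximization under $d$ generic linear constraints; see [1] for special constraint matrices. In Problem I the constraint matrices have rank one and the right-hand side is also special. We determine the Galois group by the strategy of Harris [7], proving double transitivity and exhibiting a transposition.

Section 2 writes John's conditions as an algebraic system, and Section 3 counts its solutions. In Section 4 we show that the count is attained by rational polytopes. Section 5 determines the Galois group. Section 6 estimates $D(n)$, and Section 7 treats exact reductions. Section 8 lists what remains open.

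## 2. The maximal ellipsoid as a solution of an algebraic system

Put $k=n+1$ and $N=\binom{k+1}2$. Let $\mathrm{Sym}_k$ be the space of complex symmetric matrices of order $k$; transposition never involves conjugation. Data are *generic* if their entries are algebraically independent over $\mathbb Q$, and trdeg denotes transcendence degree, over $\mathbb Q$ unless another field is named. Vectors in $\mathbb C^k$ are *in general position* if any $k$ or fewer of them are independent.

For $B_1,\dots,B_d\in\mathrm{Sym}_k$ and $s\in\mathbb C^d$, consider the system
$$\operatorname{tr}(B_iX)=s_i\quad(i=1,\dots,d),\qquad X=M^{-1},\quad M=\sum w_iB_i,\tag{2.1}$$
in the unknown $w$. Its solutions are the critical points of $\ln\det M-s^Tw$, and they satisfy $s^Tw=k$. A solution is *nondegenerate* if the Hessian is nonsingular there. For generic data there are $\phi(k,d)$ solutions [12, 16].

Suppose that the unit ball lies in a polytope and touches the facets with unit normals $u_i$. By John's theorem [4, 8], the ball is maximal if and only if
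$$\sum\lambda_i\binom{u_i}{-1}\binom{u_i}{-1}^T=\operatorname{diag}(I,n)\quad\text{for some }\lambda_i\ge0.\tag{2.2}$$
Let $v_i=(c_i,-1)$, let $e$ be the last unit vector of $\mathbb C^k$, and set
$$T=\begin{pmatrix}A^{1/2}&a\\0&1\end{pmatrix},\qquad X=T\operatorname{diag}(-I,1)T^T=\begin{pmatrix}aa^T-A&a\\a^T&1\end{pmatrix}.$$
Then $T^Te=e$, and $T^Tv_i=(1-c_i^Ta)(u_i,-1)$ with $\|u_i\|=1$ for each facet touching $E^*$. If we keep only these facets, (2.2) gives
$$v_i^TXv_i=0\quad(i=1,\dots,m),\qquad X=M^{-1},\quad M=kee^T+\sum w_iv_iv_i^T,\tag{2.3}$$
with $w_i=-\lambda_i(1-c_i^Ta)^{-2}$. Note that $\det A=(-1)^n/\det M$.

We study (2.3) for arbitrary $v=(v_1,\dots,v_m)\in\mathbb C^{km}$, $m\ge k$. Its solutions are the critical points of $\ln\det M$ as a function of $w$. Taking the trace of $XM=I$ gives
$$e^TXe=1,\qquad \det(M-kee^T)=(1-k)\det M\ne0.\tag{2.4}$$
Thus (2.3) is a case of (2.1) with $s=(1,0,\dots,0)$. From now on, $\delta(n,m)$ is *defined* as its number of solutions for generic $v$, and $\mathcal G(n,m)$ is their Galois group over $\mathbb Q(v)$.

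We need two lemmas on an invertible matrix $M=\sum_a\omega_au_au_a^T$ with inverse $X$. Put $y_a=\omega_aXu_a$, so that
$$\sum u_ay_a^T=I,\qquad \partial\ln\det M/\partial u_a=2y_a.\tag{2.5}$$
A variation $\dot\omega$ of the weights induces
$$\dot M=\sum\dot\omega_au_au_a^T,\qquad\dot X=-X\dot MX,\qquad\dot y_a=(\dot\omega_aX+\omega_a\dot X)u_a.$$

**Lemma 2.1.** *Let the $u_a$ be in general position. Suppose that all $\dot y_a$ vanish, and that $\dot\omega_a=0$ whenever $u_a^TXu_a\ne0$. Then $\dot\omega=0$.*

**Proof.** Each $u_a$ with $\omega_a\neq0$ is an eigenvector of $M\dot X$ with eigenvalue $-\dot\omega_a/\omega_a$. One of these eigenvalues is zero, because $\sum\omega_au_a^TXu_a=k$. If there are more than $k$ such vectors, then $M\dot X$ is scalar, hence zero. If there are exactly $k$, then each satisfies $\omega_au_a^TXu_a=1$, so again $\dot X=0$. Therefore $\dot\omega_aXu_a=0$ for all $a$. □

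For a solution of (2.3), apply this to $e,v_1,\dots,v_m$, keeping the weight of $e$ fixed. We say that $v$ is in general position if these vectors are. By (2.5), the variation of $y_0=kXe$ vanishes if $\dot y_1,\dots,\dot y_m$ do. Hence, in general position,
$$\dot w\ne0\quad\Longrightarrow\quad\dot y=(\dot y_1,\dots,\dot y_m)\neq0.\tag{2.6}$$
Since $2\dot y$ is the gradient in $v$ of $\sum\dot w_iv_i^TXv_i$, the equations (2.3) have independent differentials. So
$$\mathcal Y_m=\{(v,w)\mid v\text{ is in general position and }w\text{ solves (2.3)}\}$$
is smooth of pure dimension $km$. By Sard's theorem, all solutions for generic $v$ are nondegenerate. Moreover, on $\mathcal Y_m$,
$$\operatorname{trdeg}(v,w)\le km-\#\{i\mid w_i=0\}.\tag{2.7}$$
Indeed, deleting the $j$ indices of zero weight leaves a point of $\mathcal Y_{m-j}$, and each deleted $v_i$ lies on the quadric $X$ determined by that point.

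The second lemma concerns Puiseux series in $\varepsilon$ over an algebraically closed subfield $K\subset\mathbb C$. Limits and orders of magnitude refer to $\varepsilon\to0$.

**Lemma 2.2.** *Suppose that the $u_a$ converge to vectors in general position and that all $y_a$ are bounded. Let $\rho$ be the $k$th largest weight in order of magnitude, and call $u_a$ heavy if $\omega_a/\rho$ is unbounded. Then:*

(a) *there are fewer than $k$ heavy vectors, and $\omega_au_a^TXu_a\to1$ for each of them;*

(b) *$\rho X$ converges. Modulo the span of the heavy vectors, $M/\rho$ converges to an invertible matrix with inverse $\lim\rho X$.*

**Proof.** We have $Xu_a=O(1/\rho)$ for $k$ of the vectors. So $\rho X$ has a limit $X_0$, which annihilates the limits of the heavy vectors. Let $M_0$ be the limit of the part of $M/\rho$ contributed by the other vectors. Denoting limits by bars, we get from (2.5)
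$$\sum_{a\text{ heavy}}\bar u_a\bar y_a^T+M_0X_0=I.$$
Applying this identity to a heavy $\bar u_a$ gives $\bar y_a^T\bar u_a=1$. Reducing it modulo the heavy vectors gives (b). □

Boundedness of the $y_a$ will come from the following observation. Suppose that each $B_i$ in (2.1) is a combination of matrices $u_au_a^T$. Let $\partial$ be a derivation that annihilates $s$ and the coefficients of these combinations. Then $s^T\partial w=0$, and so
$$\partial\ln\det M=2\sum y_a^T\,\partial u_a.\tag{2.8}$$
If $\partial$ is a derivation of $K$, acting on series coefficientwise, the left side is bounded.

## 3. Counting the solutions

**Theorem 1.** *For $m\ge n+1$, the number $\delta(n,m)$ is given by* (1.1).

**Proof.** In this proof $k$ varies. For $g\ge1$, let $\alpha_k(g,z)$ count the solutions of (2.1) with

- $g$ equations having generic $B_i$ and $s_i$, and
- $z$ equations having $B_i=v_iv_i^T$, $v_i$ generic, and $s_i=0$.

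For $g\ge0$, let $\beta_k(g,z)$ be the count after adding one equation with $B_1=uu^T$ and generic $u,s_1$. Both counts are zero for $k\le0$. We have $\alpha_k(g,0)=\phi(k,g)$, and a change of coordinates gives $\delta(n,m)=\beta_{n+1}(0,m)$.

Write each generic matrix as a sum of $k$ matrices $u_au_a^T$ with generic $u_a$. These $k$ vectors share one weight. Lemma 2.1 and Sard's theorem show, as before, that all solutions being counted are nondegenerate. We claim that
$$\beta_k(g,z)=\alpha_k(g,z+1)+\alpha_{k-1}(g,z),\qquad g\ge1,\tag{3.1}$$
$$\alpha_k(g+1,z)=\beta_k(g,z)+\alpha_{k-1}(g+1,z),\qquad g\ge0.\tag{3.2}$$
Both are immediate for $k\le1$, so let $k\ge2$.

For (3.1), set $s_1=\varepsilon$ and solve in Puiseux series. Applying (2.8) to the derivatives in the coordinates of the vectors shows that all $y_a$ are bounded. By Lemma 2.2(a), no $v_i$ is heavy, and neither is any of $k$ vectors sharing a weight. So only $u$ can be heavy, and in that case $\varepsilon w_1\to1$.

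Whether or not $u$ is heavy, $s^Tw=k$ shows that $1/\rho$ is bounded. Any of the $g$ generic equations shows that $\rho$ is bounded. Thus one of two things happens:

- $w$ tends to a solution of the system with $s_1=0$; or
- $\varepsilon w_1\to1$, and the other weights tend to a solution of the system induced on $\mathbb C^k/\mathbb Cu$.

Each such limit arises exactly once, by the implicit function theorem. In the second case, substitute $w_1=t/\varepsilon$. Up to a constant, the objective becomes
$$\ln t-t+\ln\det M'-\sum_{i\ne1}s_iw_i+O(\varepsilon),$$
where a prime denotes the matrix induced on the quotient. This proves (3.1).

For (3.2), rescale and recombine the equations so that $s=(k,0,\dots,0)$, and hence $w_1=1$. This normalization is possible for both counts $\alpha$ and $\beta$. Take $B_1=uu^T+\varepsilon B$ with $B$ generic. Again all $y_a$ are bounded and only $u$ can be heavy.

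If $u$ is not heavy, then $w_1=1$ and $\operatorname{tr}(B_1X)=k$ force $\rho\asymp1$. The limit solves the system with $B_1=uu^T$.

If $u$ is heavy, then $u^TXu\to1$, so $\varepsilon\operatorname{tr}(BX)\to k-1$ and $\rho=O(\varepsilon)$. The vectors of $B$ are not heavy, so $\rho\asymp\varepsilon$. Consequently $t_i=w_i/\varepsilon$, $i\neq1$, tend to a solution of the quotient system with matrices $B',B_i'$ and right-hand side $(k-1,0,\dots,0)$.

Each limit again arises exactly once. In the second case this follows because, in a basis beginning with $u$,
$$\varepsilon^{1-k}\det M=\det\Big(B'+\sum_{i\neq1}t_iB_i'\Big)+O(\varepsilon).$$
This proves (3.2).

Let $\mathsf K$ and $\mathsf D$ be the operators that lower $k$ and $d$ by one. Eliminating $\beta$ and using induction on $z$ gives
$$\alpha_k(g,z)=(1-\mathsf K-\mathsf{KD})^z\phi(k,g+z).$$
By (3.2), $\delta(n,m)=(1-\mathsf K)(1-\mathsf K-\mathsf{KD})^m\phi(n+1,m+1)$, which expands to (1.1). □

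The values of $\phi$ in [16] give the following table.

| $n$ | $\delta(n,m)$ for $m=n+1,\dots,n(n+3)/2$ |
|---|---|
| 2 | 1, 2, 1 |
| 3 | 1, 5, 11, 9, 3, 1 |
| 4 | 1, 9, 42, 89, 100, 76, 44, 16, 4, 1 |

## 4. The degree of the maximal ellipsoid

We now show that all these complex solutions can be conjugates of one real ellipsoid. Put $X_0=\operatorname{diag}(-I,1)$.

**Lemma 4.1.** *For $k\le m\le N-1$ there are real unit vectors $u_1,\dots,u_m$ satisfying* (2.2) *with all $\lambda_i>0$ and with linearly independent summands.*

**Proof.** For $m=k$ take a regular simplex. Write $\hat u=(u,-1)$. As $u$ ranges over the sphere, the matrices $\hat u\hat u^T$ span the hyperplane orthogonal to $X_0$, of dimension $N-1$.

At any configuration as in the lemma, the left side of (2.2) is a submersion into this hyperplane. Indeed, a symmetric $Y$ orthogonal to the image of its differential satisfies $Y\hat u_i=\mu_iX_0\hat u_i$. Since $\hat u_i^TX_0\hat u_j=1-u_i^Tu_j>0$ for $i\ne j$, symmetry forces all $\mu_i$ to be equal. So $Y$ is a multiple of $X_0$.

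If $m<N-1$, we can therefore add an independent summand with a small positive weight and restore (2.2) by perturbing the others. □

**Lemma 4.2.** *For $k<m\le N-1$, the variety $\mathcal Y_m$ is irreducible, and $v_i^TXv_j\neq0$ for $i\neq j$ on a dense subset of it.*

**Proof.** By (2.7) we may restrict attention to nonzero weights. The connected group of linear maps fixing $e$ acts transitively on the invertible forms $X$ with $e^TXe=1$, so we may take $X=X_0$.

Fix a $k\times m$ matrix $V_0$ with $V_0V_0^T=X_0^{-1}-kee^T$. By Witt's theorem, the matrix $V$ with columns $\sqrt{w_i}\,v_i$ equals $V_0F$ for an orthogonal $F$. The form $q=V_0^TX_0V_0$ on $\mathbb C^m$ has eigenvalue $1$ with multiplicity $n$, the simple eigenvalue $-n$, and otherwise zeros. In particular it is traceless. The equations (2.3) say that $G=F^TqF=V^TX_0V$ has zero diagonal.

We first show that $G_{11},\dots,G_{m-1,m-1},G_{12}$ have independent differentials as functions of $F$. A relation among them is a symmetric matrix $C$, supported on these positions, that commutes with $G$. Such a $C$ preserves the row space of $V$, so $VC=LV$ for some $L$. It also preserves the eigenline of $G$ for $-n$, which $V$ maps onto $\mathbb Ce$. Hence $Le=\mu e$ for some $\mu$, the vectors $v_3,\dots,v_m$ are eigenvectors of $L$, and the plane $\langle v_1,v_2\rangle$ is invariant.

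Suppose that $L\ne\mu I$. Then $m=k+1$, and the kernel and image of $L-\mu I$ are spanned by complementary nonempty parts of the basis $e,v_3,\dots,v_m$. The invariant plane lies in one of these two spaces or meets both. The smaller has dimension at most $k-2$, so either case contradicts general position. Thus $V(C-\mu I)=0$. General position gives $C=\mu I$, and $C_{mm}=0$ gives $C=0$.

It follows that the points with all off-diagonal $G_{ij}\ne0$ are dense. They have the form $v_i=V_0f_i$, $w_i=1/f_i^Tf_i$, where $f_1,\dots,f_m$ is an orthogonal basis with
$$q(f_i)=0,\qquad q(f_i,f_j)\ne0\quad(i\ne j).$$
It remains to prove that these bases form an irreducible variety.

Choose $f_m,\dots,f_3$ successively. Each is a smooth point, with $f_j^Tf_j\neq0$, of the cone $q=0$ in the orthogonal complement of the vectors already chosen. We may require $q$ to have rank at least three on that complement, because it has rank three on $\langle f_1,f_2,f_3\rangle$. The cones are then irreducible, so the choices form a smooth irreducible variety.

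On the last plane $q$ is traceless, and we may require it to be nondegenerate. Its two isotropic lines are then orthogonal. Ordering them gives an unramified double cover, and we must show that this cover is connected.

The configuration of Lemma 4.1 gives a real $G$ with negative off-diagonal entries. They are not all equal, since $\operatorname{rank}G=k<m$. After renumbering, $G_{12},G_{13},G_{23}$ are not all equal. The leading $3\times3$ block has characteristic polynomial
$$x^3-(G_{12}^2+G_{13}^2+G_{23}^2)x-2G_{12}G_{13}G_{23}.$$
By the arithmetic–geometric mean inequality its roots $\mu_l$ are distinct. They are nonzero and sum to zero, so their squares are distinct too.

Keep $f_4,\dots,f_m$ fixed. In eigencoordinates, $f_3=x$ runs over the conic $\sum\mu_lx_l^2=0$. Up to squares, the discriminant of $q$ on the last plane is $\sum x_l^2/\mu_l$. This has four simple zeros on the conic, so the cover is connected. □

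**Theorem 2.** (a) *For every rational polytope in $\mathbb R^n$ with at most $m$ facets, the degree of $E^*$ is at most $\max_{n+1\le j\le m}\delta(n,j)$.*

(b) *For $n+1\le m\le n(n+3)/2$, there is a rational polytope with $m$ facets for which $E^*$, $\det A$ and every entry of $A$ have degree $\delta(n,m)$, with Galois group $\mathcal G(n,m)$.*

**Proof.** We use the fact that $E^*$ depends continuously on the polytope, which follows from uniqueness and compactness.

(a) Replace $v$ by $v+tv'$, where $v'$ is rational. Choose $v'$ so that, for transcendental $t$, each subsystem of $j\ge k$ facets has $\delta(n,j)$ solutions. Along some sequence of real transcendental $t\to0$, the same $j$ facets touch the maximal ellipsoid.

Let $\theta(X)$ be a rational linear form whose value at $t=0$ generates the field of $E^*$. Along the sequence it satisfies a fixed equation $p(t,\theta)=0$, where $p\in\mathbb Q[t,\theta]$ has degree $\delta(n,j)$ in $\theta$ and is not divisible by $t$. Now let $t\to0$.

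(b) First let $m=k$. In the basis $v_1,\dots,v_k$, the diagonal of $XM=I$ determines $Xe$, and then $M(Xe)=e$ determines $w$. So $\delta=1$, and a simplex suffices.

Let $m>k$. For generic $v$, the field $\mathbb Q(v,w)=\mathbb Q(v,X)$ has degree $\delta(n,m)$ over $\mathbb Q(v)$, by Lemma 4.2. We claim that $\det M$ generates it. The subfield $\mathbb Q(v,\det M)$ is closed under differentiation in $v$. By (2.8) and (2.5), it contains all $y_i$ and $Xe$. It therefore contains the ratios $w_i/w_j=y_i^Tv_j/y_j^Tv_i$. The identity $\sum w_iv_i(v_i^TXe)=(1-k)e$ then determines $w$.

Now perturb the polytope $\{u_i^Tx\le1\}$ of Lemma 4.1. By continuity and linear independence, the weights in John's conditions remain positive. So all $m$ facets touch $E^*$ for an open set of real $v$. By Hilbert's irreducibility theorem, the rational $v$ at which the Galois group is preserved are dense in $\mathbb R^{km}$ [10, Chapter 9]. Choose one in our open set for which the $\delta(n,m)$ values of $\det M$ are distinct.

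The conjugates of $A$ are then distinct. After a sufficiently general rational linear change of coordinates, so are the conjugates of each entry. □

No quadric passes through $N$ generic points, so $\delta(n,m)=0$ for $m\geq N$. Theorem 2 thus shows that $D(n)$ is the largest possible degree.

## 5. The Galois group

**Theorem 3.** *If $25(n+1)\le m\le n(n+3)/2$, then $\mathcal G(n,m)$ is the symmetric group on the $\delta(n,m)$ solutions.*

For $m=N-1$ there is one solution. We therefore assume $25k\le m\le N-2$, which implies $k\ge50$, and we put $p=4k+1$. The proof occupies this section.

### 5.1. Sums of squares on an intersection of two quadrics

For a two-dimensional space $U\subset\mathrm{Sym}_k$, let $Z\subset\mathbb C^k$ be the common zero set of its quadratic forms. Let $U^\perp$ be its orthogonal complement under $\operatorname{tr}(XM)$. Thus $uu^T\in U^\perp$ for $u\in Z$.

**Lemma 5.1.** *Suppose that all nonzero members of $U$ have rank at least $16$, and let $M_1,M_2\in U^\perp$.*

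(a) *For $j\ge p$, the variety $\{u\in Z^j\mid\sum u_iu_i^T=M_1\}$ is irreducible of dimension $j(k-2)-(N-2)$.*

(b) *If the list $r_1,\dots,r_j\in\mathbb C$ contains $p$ disjoint pairs of unequal numbers, then*
$$\Big\{u\in Z^j\ \Big|\ \sum u_iu_i^T=M_1,\ \sum r_iu_iu_i^T=M_2\Big\}$$
*is irreducible of dimension $j(k-2)-2(N-2)$.*

**Proof.** The hypotheses and conclusions are constructible conditions on the data. It suffices to prove the lemma over the algebraic closure of each finite field of odd characteristic. Let $\mathbb F_q$ be a large field containing the data, with a nontrivial additive character $\chi$. For $Y\in\mathrm{Sym}_k(\mathbb F_q)/U$, put
$$f(Y)=q^{2-k}\sum_{u\in Z(\mathbb F_q)}\chi(u^TYu)=\sum_{X\in U}q^{-k}\sum_{u\in\mathbb F_q^k}\chi\big(u^T(Y+X)u\big).$$
The Gauss sum indexed by $X$ has modulus $q^{-\operatorname{rank}(Y+X)/2}$. Hence $f(0)=1+o(1)$.

If a nonzero coset has a member of least rank $\rho$, its other members have rank at least $\max(\rho,16-\rho)\geq 8$. So $|f(Y)|\le2q^{-\rho/4}$. There are $O(q^{\rho k})$ matrices of rank $\rho$, and therefore
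$$\sum_{Y\ne0}|f(Y)|^p=o(1).\tag{5.1}$$

The number of points in (b) is $q^{j(k-2)-2(N-2)}$ times
$$\sum_{Y_1,Y_2}\chi\big(-\operatorname{tr}(Y_1M_1+Y_2M_2)\big)\prod_if(Y_1+r_iY_2).$$
For $r_i\ne r_l$, the two cosets $Y_1+r_iY_2$ and $Y_1+r_lY_2$ are independent coordinates. Apply Hölder's inequality to the $p$ pairs. The terms with $(Y_1,Y_2)\ne0$ contribute at most a constant times
$$\Big(\sum_Y|f(Y)|^p\Big)^2-|f(0)|^{2p}=o(1).$$
So the whole sum is $1+o(1)$.

By the Lang–Weil estimate [11], a geometrically irreducible variety of dimension $d$ has $(1+o(1))q^d$ points. Hence our variety has the stated dimension and exactly one component of that dimension. It is defined by $2j+2(N-2)$ equations, so it has no smaller components. Part (a) follows in the same way directly from (5.1). □

### 5.2. Almost generic facets

Call $v$ *almost generic* if it is in general position and $\operatorname{trdeg}v\ge km-1$. Let
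$$\Lambda=\{Y\in\mathrm{Sym}_k\mid v_i^TYv_i=0,\ i=1,\dots,m\}.$$

**Lemma 5.2.** *Let $v$ be almost generic.*

(a) *Every nonzero member of $\Lambda$ has rank at least $25$.*

(b) *If $W\subset\Lambda$ has dimension at most four, the map $Y\mapsto Yv_i$ is injective on $W$ for all but at most $12k$ indices $i$.*

(c) *Let $w$ be a solution. Let $\dot w$ be either $w'-w$ for another solution $w'$, or a kernel vector of the Hessian at $w$. Suppose that $\dot M=\sum\dot w_iv_iv_i^T\ne0$. Then a line through the origin of $\mathbb C^2$ contains $(w_i,\dot w_i)$ for at most $m/2+3$ indices.*

**Proof.** (a) Up to scale, a matrix of rank $\rho$ has transcendence degree at most $\rho k-1$. Thus $km-1\le\rho k-1+m(k-1)$, and $\rho\ge m/k$.

(b) For each exceptional $i$, choose a nonzero $Y_i\in W$ with $Y_iv_i=0$. List these matrices by increasing rank. Give $i$ level $l$ if the list up to $Y_i$ spans a space of dimension $l$.

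Let $\rho$ be the least rank at level $l$. That span has a basis of matrices of rank at most $\rho$, so it is defined over a field of transcendence degree at most $l\rho k-1$. Over this field, each $v_i$ of level $l$ has transcendence degree at most $3+k-\rho$. The number $j_l$ of such indices therefore satisfies $j_l(\rho-3)\le l\rho k$. By (a), $\sum_{l\le4}j_l\le250k/22<12k$.

(c) In the two respective cases, put $\dot X=(M+\dot M)^{-1}-X$ or $\dot X=-X\dot MX$. Then $0\ne\dot X\in\Lambda$ and $e^T\dot Xe=0$. In the second case, the last equality follows from
$$k\,e^T\dot Xe=\operatorname{tr}(\dot XM)=-\operatorname{tr}(X\dot M)=0.$$
So $U=\langle X,\dot X\rangle$ satisfies the hypothesis of Lemma 5.1.

By (2.7), at most one $w_i$ vanishes. This settles the line $w=0$. For another line, let $J=\{i\mid w_i\ne0,\ \dot w_i=rw_i\}$, and assume $j=|J|\ge p$. We have
$$\dot M=r(M-kee^T)+\sum_{i\notin J}(\dot w_i-rw_i)v_iv_i^T.$$
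Thus $U$ and $\sum_Jw_iv_iv_i^T$ are defined over the field generated by $X$, $r$ and the triples $(v_i,w_i,\dot w_i)$ with $i\notin J$. This field has transcendence degree at most $N+(m-j)(k+1)$.

By Lemma 5.1(a), applied to $\sqrt{w_i}\,v_i$, the vectors $v_i$ with $i\in J$ add at most $j(k-1)-(N-2)$. Hence $km-1\le km+m-2j+2$, so $j\le(m+3)/2$. □

### 5.3. Double transitivity

Let $v$ be generic, and let $w\neq w'$ be solutions, with matrices $X,X'$. All $w_i$ are nonzero by (2.7). Also $X\ne X'$, since the $v_iv_i^T$ are independent. Put
$$U=\langle X,X'\rangle,\qquad r_i=(w_i'-w_i)/w_i,\qquad u_i=\sqrt{w_i}\,v_i.$$
By Lemma 5.2(c), greedy pairing finds at least $(m/2-3)/2\ge p$ disjoint pairs of unequal $r_i$. So $u$ lies on the variety of Lemma 5.1(b), with $M_1=X^{-1}-kee^T$ and $M_2=X'^{-1}-X^{-1}$. The normalization (2.4) and the conditions $M_1,M_2\in U^\perp$ read
$$e^TXe=e^TX'e=1,\qquad\operatorname{tr}(X'X^{-1})=\operatorname{tr}(XX'^{-1})=k.\tag{5.2}$$

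The variety (5.2) is irreducible. Using the group fixing $e$, it suffices to check this for $X=I$. We then have the equation $\operatorname{tr}\operatorname{adj}X'-k\det X'=0$ on the affine space $X'_{kk}=1$, $\operatorname{tr}X'=k$. Its leading form is a multiple of $b^T(\operatorname{adj}C)b$, where $b\in\mathbb C^{k-1}$ and $C\in\mathrm{Sym}_{k-1}$ is traceless. As a quadratic form in $b$, this has rank $k-1\ge3$. Its coefficients have no common factor, since corank two is a condition of codimension three in $\mathrm{Sym}_{k-1}$. So the leading form, and hence the equation, is irreducible.

Now let $(X,X',r)$ range over the irreducible set on which (5.2) and the hypotheses of Lemma 5.1(b) hold. The varieties of that lemma form a family with irreducible fibers of constant dimension. Locally on the base, the family is cut out by $2m+2(N-2)$ equations, so every component dominates the base. The family is therefore irreducible.

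The formulas $v_i=u_i/t_i$, $w_i=t_i^2$, $w_i'=(1+r_i)w_i$, with $t_i\ne0$, produce pairs of distinct solutions. For generic $v$ they produce all such pairs. Hence $\mathcal G(n,m)$ is doubly transitive.

### 5.4. A double solution

We use the following fact. Let an irreducible cone span a nondegenerate quadratic space of dimension at least $j\ge2$. Then $j$ general points of the cone have a nonsingular Gram matrix.

For $j=2$, failure means $\langle x,y\rangle^2=\langle x,x\rangle\langle y,y\rangle$ on the cone. By irreducibility, $\langle x,y\rangle=\pm\ell(x)\ell(y)$ for a linear form $\ell$, which is impossible. For $j=3$, either we can split off a nonisotropic point and project, or the Gram determinant is $2\langle x,y\rangle\langle y,z\rangle\langle x,z\rangle\not\equiv0$. For $j\ge4$, split off two points and use induction.

Choose a diagonal matrix $R$ with distinct entries such that
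$$Re=0,\qquad\operatorname{tr}R=\operatorname{tr}R^2=0,\qquad\operatorname{tr}R^3\ne0.$$
Its nonzero entries can be the roots of $x^{k-1}+x^{k-4}+c$ for general $c$. Let $U=\langle I,R\rangle$. No nonzero member of $U$ annihilates a nonzero point of $Z$. So $Z$ is the cone over a smooth complete intersection, and is irreducible. The trace form on $U^\perp$ has radical $\mathbb CR$.

By Lemma 5.1(a), the matrices $uu^T$, $u\in Z$, span $U^\perp$. Moreover, $I-kee^T$ and $R$ lie in the span of at most $2p$ linearly independent matrices $v_iv_i^T$ with $v_i\in Z$.

As long as the radical of this span is larger than $\mathbb CR$, adding a general point of $Z$ lowers its dimension by one. So at most $4p\le m-2$ points give a span with radical exactly $\mathbb CR$. Apply the fact above in the orthogonal complement of this span in $U^\perp/\mathbb CR$. Since $m\le N-2$, we obtain $m$ independent matrices $v_iv_i^T$ whose span has radical $\mathbb CR$.

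Define $w$ and $\dot w$ by
$$\sum w_iv_iv_i^T=I-kee^T,\qquad\sum\dot w_iv_iv_i^T=-R.$$
Then $w$ solves (2.3), with $X=I$ and $\dot X=R$. The Hessian of $\ln\det M$ is minus the Gram matrix of the $v_iv_i^T$, so its kernel is $\mathbb C\dot w$. The third derivative along $\dot w$ is $-2\operatorname{tr}R^3\ne0$. Also $\dot y\ne0$.

By the implicit function theorem and Weierstrass preparation, (2.3) is locally equivalent to one equation
$$x^2=g(v).\tag{5.3}$$
The hypersurface $\Gamma=\{g=0\}$ is smooth. At each of its points the normal is the vector $\xi=\dot y$ of the double solution:
$$\xi_i=(\dot w_iX+w_i\dot X)v_i.\tag{5.4}$$

The data admitting a degenerate solution lie in a proper subvariety defined over $\mathbb Q$. We can therefore move to a nearby point of $\Gamma$ with transcendence degree exactly $km-1$. From now on, $v,w,\dot w,X,\dot X$ and $U=\langle X,\dot X\rangle$ refer to this point. Three open conditions persist:

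- $R=M\dot X$ has distinct eigenvalues;
- the matrices $v_iv_i^T$ are independent;
- no nonzero member of $U$ annihilates any $v_i$.

This $v$ is in general position. Otherwise $\Gamma$ would locally be defined by the dependence of $k$ of the vectors $e,v_1,\dots,v_m$. For all other indices we would have $\xi_i=0$, hence $w_i=0$, contradicting (2.4). So $v$ is almost generic. Since $m-12k>m/2+3$, Lemma 5.2(c) gives
$$\text{any }m-12k\text{ of the matrices }\dot w_iX+w_i\dot X\text{ span }U.\tag{5.5}$$

### 5.5. A transposition

Let $K$ be the algebraic closure of $\mathbb Q(v)$, and let $\eta$ be a rational vector with $\xi^T\eta\ne0$. The data $v+\varepsilon\eta$ are generic, so they have $\delta(n,m)$ solutions in Puiseux series over $K$. The automorphism $\varepsilon^{1/l}\mapsto e^{2\pi i/l}\varepsilon^{1/l}$ gives an element of $\mathcal G(n,m)$. By (5.3), it exchanges the two solutions tending to $w$. We show that it fixes all the others. Let $w'$ be any solution, with associated $M',X',y'$.

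*Step 1: $w'$ converges to a solution at $v$.* As $\partial$ ranges over the derivations of $K$, the vectors $\partial v$ span the tangent space $\xi^\perp$ of $\Gamma$. So (2.8) gives $y'=\kappa\xi+O(1)$ for a scalar series $\kappa$.

Suppose that $\kappa$ is unbounded. Let $Y\in\Lambda$ be the leading coefficient of $X'$. Since $y_i'=w_i'X'(v_i+\varepsilon\eta_i)$, we get $\xi_i\in\mathbb CYv_i$ whenever $Yv_i\ne0$. Apply Lemma 5.2(b) to $U+\mathbb CY$ and use (5.4). It follows that $\dot w_iX+w_i\dot X\in\mathbb CY$ for at least $m-12k$ indices, contrary to (5.5).

Thus $y_1',\dots,y_m'$ are bounded, and so is $y_0'$ by (2.5). Lemma 2.2 applies. There are no heavy vectors, because the products in its part (a) equal $0$ or $k$. The fixed weight $k$ and the equation $e^TX'e=1$ force $\rho\asymp1$. Hence $w'$ and $X'$ converge to a solution $\bar w$, $\bar X$ at $v$.

*Step 2: if $w'$ has a nonintegral exponent, then $\bar w=w$.* Let $\varepsilon^\gamma\dot w'$ be its first term with a nonintegral exponent. Let $\dot X'$ and $\dot y'$ be the variations induced by $\dot w'$ at $\bar w$. The coefficient of $\varepsilon^\gamma$ in (2.3) and (2.4) gives $\dot X'\in\Lambda$ and $e^T\dot X'e=0$. The first nonintegral term of $y'$ is $\varepsilon^\gamma\dot y'$, which is nonzero by (2.6).

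Since $\frac d{d\varepsilon}\ln\det M'=2y'^T\eta$, the series $\ln\det M'$ has no nonintegral exponent below $\gamma+1$. The coefficient of $\varepsilon^\gamma$ in (2.8) then shows that $\dot y'$ is orthogonal to every $\partial v$. After rescaling $\dot w'$, we have $\dot y'=\xi$.

Apply Lemma 5.2(b) to $\langle X,\dot X,\bar X,\dot X'\rangle$. For at least $m-12k$ indices,
$$\dot w_iX+w_i\dot X=\dot w_i'\bar X+\bar w_i\dot X'.\tag{5.6}$$
By (5.5), $\langle\bar X,\dot X'\rangle=U$. No nonzero member of $U$ annihilates a $v_i$, so (5.6) holds for every $i$.

Evaluating the quadratic forms at $e$ gives
$$\dot w'=\dot w,\qquad\bar X=X+\tau\dot X,\qquad\dot X'=\sigma\dot X$$
for some scalars $\tau,\sigma$. The identity $\dot X'=-\bar X\dot M\bar X$ now becomes $(I+\tau R)^2R=\sigma R$. Since $R$ has more than three distinct eigenvalues, $\tau=0$. So $\bar X=X$ and $\bar w=w$.

Our element is therefore a transposition. A doubly transitive group containing a transposition is the full symmetric group. This completes the proof of Theorem 3. □

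## 6. Bounding the degree as a function of the dimension

Let $\sigma_k=\sum_d\phi(k,d)$ and $\Phi(k)=\max_d\phi(k,d)$, so that $\Phi(k)\le\sigma_k\le N\Phi(k)$.

**Lemma 6.1.** *There is a constant $c>0$ such that, for $k\ge2$,*
$$\sigma_k/\sigma_{k-1}\ge ck^{-3/2}(\pi/2)^k,\qquad\ln\sigma_k=\tfrac12k^2\ln(\pi/2)+O(k\ln k).$$

**Proof.** Let $\Delta\subset\mathbb R^k$ be the convex hull of the unit vectors, and let $V(x)=\prod_{i<j}|x_i-x_j|$. Brion's degree formula [5], applied to complete quadrics, states that for $a,b\ge0$,
$$\sum_d\binom{N-1}{d-1}\phi(k,d)a^{N-d}b^{d-1}=\int_{a\Delta-b\Delta}V\Big/\int_\Delta V.$$
It also follows from Weyl's dimension formula and the description of sections in [6, Theorem 8.3], recalled in [12, Section 3].

Multiply by $e^{-a-b}$ and integrate. A point $x$ with $\sum x_i=a-b$ lies in $a\Delta-b\Delta$ exactly when $\|x\|_1\le a+b$. Hence $\sigma_k=I_k/(2L_k)$, where
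$$I_k=\int_{\mathbb R^k}Ve^{-\|x\|_1}dx,\qquad L_k=\int_{\mathbb R_+^k}Ve^{-\|x\|_1}dx=\prod_{j=1}^kj!\,2^{1-j}.$$
The last equality is the Laguerre case of Selberg's integral [13, Chapter 17]. We estimate $I_k$ by standard methods of potential theory [15].

Let $P$ be monic of degree $j=k-1$, and put $r=\pi j/2$. Under the arcsine law on $[-r,r]$, the mean of $\ln|P|$ is at least $j\ln(r/2)$, the mean of $|x|$ is $j$, and the entropy is positive. Jensen's inequality gives $\int|P|e^{-|x|}dx\ge(\pi j/4e)^j$. Integrating out the last variable shows that $I_k/I_{k-1}$ is at least this large. Stirling's formula now gives the first assertion, and hence the lower bound in the second.

For the upper bound, let $\mu$ be the Ullman distribution, the average over $0<r<1$ of the arcsine laws on $[-r,r]$. Averaging their potentials gives, for real $x$,
$$\Psi(x):=\int\ln|x-t|\,d\mu(t)=-1-\ln2+\tfrac\pi2|x|-h(x).$$
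Here $h\ge0$ vanishes on $[-1,1]$ and grows linearly at infinity. Also $\int\Psi\,d\mu=-\frac12-\ln2$. Since $\mu$ has a square-integrable density, $\Psi(x+\zeta)\le\Psi(x)+O(|\zeta|^{1/2})$ for complex $\zeta$.

Given $y\in\mathbb R^k$, let $\nu$ be the average of the uniform measures on the circles of radius $k^{-2}$ about the $y_i$. The inequality $\iint\ln|x-t|\,d(\nu-\mu)\,d(\nu-\mu)\le0$ yields
$$\ln V(y)\le k\sum\Psi(y_i)+\tfrac12k^2(\tfrac12+\ln2)+O(k\ln k).$$
Substitute $x=\pi ky/2$ in $I_k$ and use $\int e^{-kh}=O(1)$. We get
$$\ln I_k\le\tfrac12k^2\big(\ln(\pi k/4)-\tfrac32\big)+O(k\ln k).$$
Since $\ln L_k=\frac12k^2(\ln(k/2)-\frac32)+O(k\ln k)$, the lemma follows. □

**Theorem 4.** *As $n\to\infty$,*
$$D(n)\sim\Phi(n+1)=(\pi/2)^{n^2/2+O(n\ln n)},\qquad\max_{j\le n}\Phi(j)=o(D(n)).$$
*For large $n$, the maximum defining $D(n)$ is attained at some $m\ge25(n+1)$.*

**Proof.** By (1.1) and Lemma 6.1, for $m\le N-1$,
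$$|\delta(n,m)-\phi(k,m+1)|\le\sum_{j=1}^{k-1}(2N)^j\sigma_{k-j}\le\sigma_k\sum_{j\ge1}\big(2Nc^{-1}k^{3/2}(2/\pi)^{k/2}\big)^j=o(\Phi(k)).$$
This gives both asymptotic statements. For $m<25k$, Bézout's theorem gives $\phi(k,m+1)\le k^m=o(\Phi(k))$, which proves the last one. □

## 7. Exact reductions I → I₀ and I → P

**Theorem 5.** *For every sufficiently large $n$, there is a rational polytope in $\mathbb R^n$, with at most $n(n+3)/2$ facets, for which $\det A$ cannot be obtained from the rational numbers by finitely many of the following operations:*

(i) *arithmetical operations;*

(ii) *extraction of roots of any order;*

(iii) *solution of a polynomial equation in one unknown of degree less than $D(n)$;*

(iv) *maximization of the determinant over the positive definite matrices in a polyhedron, where the matrices have order at most $n$ and the polyhedron is defined by real numbers already obtained.*

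Operation (iv) covers $\mathrm I_0$ and $\mathrm C_0$ in dimension at most $n$. It also covers $\mathrm P(b)$: eliminating the center leaves a polyhedron of matrices, and the center is then recovered from linear inequalities.

**Proof.** We first bound the degree of operation (iv). Let the matrices have order $j\le n$, and let the data lie in a real field $F$. The optimum $X$ is a critical point of $\ln\det$ on the affine hull of a face. This hull is given by $d$ independent equations over $F$. So $X$ comes from a solution of (2.1), which is nondegenerate because its Hessian is definite.

The conjugates of this solution over $F$ are also nondegenerate solutions. They persist under a generic perturbation of the data, so there are at most $\phi(j,d)$ of them. By Theorem 4, operation (iv) therefore extends the field by degree less than $D(n)$ when $n$ is large.

By Theorems 2–4, there is a polytope for which $\det A$ has degree $D=D(n)$ and Galois group $S_D$. For $D\ge5$, the alternating group $A_D$ has no proper subgroup of index less than $D$ and no nontrivial solvable quotient. Hence the Galois group still contains $A_D$ after each extension of degree less than $D$, and after each radical extension. So $\det A$ never enters the field of computed numbers. □

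## 8. Concluding remarks and questions

(1) For $m<25(n+1)$ we have proved only that $\mathcal G(n,m)$ is transitive. Is it always the symmetric group?

(2) For $n=3$ and $n=4$, the degrees $\delta(3,6)=11$ and $\delta(4,8)=89$ are primes exceeding $\Phi(3)=4$ and $\Phi(4)=21$. So operations (i) and (iv), even together with square roots, already fail to solve Problem I in these dimensions.

(3) The system (2.3) is that of a linearly constrained determinant problem of order $n+1$, but its solution is indefinite. Theorem 5 leaves open whether Problem I reduces exactly to $\mathrm I_0$ in some dimension greater than $n$.
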